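# The Price of Confidence in Stochastic Approximation Beyond Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mean field $h$ with a smooth Lyapunov function, observed only through an unbiased oracle of unit variance. Dieuleveut, Fort, Moulines and Wai show that Stochastic Approximation (SA) brings the drift criterion $W$ below $\epsilon$ in expectation with $O(\epsilon^{-2})$ calls. Markov's inequality then gives $O(\epsilon^{-2}\delta^{-2})$ calls at failure probability $\delta$. For gradient fields, $\delta^{-2}$ can be replaced by logarithms. We prove that, beyond gradients, no dimension-free algorithm can do this in general.

When $\|h\|^2$ is dominated by $W$, the minimax number of calls for small $\epsilon$ and $\delta$ is of order $\epsilon^{-2}\min\{1/\delta,\kappa,1/\epsilon\}^2$, where $\kappa\in[1,\infty]$ is a condition number equal to one for gradients. This is exact up to constants when $1/\delta$ attains the minimum, and up to $\log^2(1/\delta)$ otherwise. If the bound on $\|h\|^2$ has an additive constant and $\kappa\ge16$, the factor $\delta^{-2}$ is necessary however small $\delta$ is. These lower bounds use fields with an absolute Lipschitz constant.

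For $\kappa=\infty$, the lower bounds also hold when the Lyapunov function is half the squared distance to the unique root. That construction hides a Brouwer fixed point, and its Lipschitz constant is absolute when $\epsilon\le\exp(-C\log^2(1/\delta))$.

## I. Introduction

An SA scheme is usually run once, so its user needs a guarantee on the point that this run returns. The framework of Dieuleveut, Fort, Moulines and Wai [1] gives guarantees in expectation for mean fields $h$ that need not be gradients. It assumes a smooth Lyapunov function $V$ with $\langle\nabla V,h\rangle\le-\varrho W$, and bounds the mean of $W$ at a randomly chosen iterate. Probability statements follow from Markov's inequality [1, Sec. III-A], at the cost of a factor $\delta^{-2}$ in the number of samples.

One expects this factor to be an artifact. For stochastic gradients, Ghadimi and Lan [2] generate several candidates and compare them on fresh samples. With median-of-means validation [3], the overhead is polylogarithmic in $1/\delta$. The authors of [1, Sec. IV-A] mention this two-stage method for gradients, and observe that $W$ can seldom be computed exactly. We ask whether any method can boost the confidence under their general assumptions.

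Earlier results point to a positive answer. Logarithmic dependence on $1/\delta$ is known for strongly convex optimization [4], and for the residual $\|h\|^2$ of star-cocoercive fields [5]. Plain stochastic gradient descent can have polynomial tails, but clipping repairs them [6]. Lower bounds for general algorithms, from [7], [8] to the recent finite-sum result [9], concern expectations or constant confidence. We know of no earlier algorithm-independent lower bound for this setting that is polynomial in $1/\delta$.

The **first part** of this paper (Sections II and III) shows that Markov's inequality is optimal up to an explicit confidence level determined by the constants of [1].

The **second part** (Section IV) proves the same for the canonical pair $V=\frac12\|w-w_\star\|^2$ and $W=\langle h(w),w_\star-w\rangle$. Here the only unknown in $V$ is the root, and the construction has to overcome a topological obstruction.

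The **third part** (Section V) shows that, past that confidence level, validation costs only logarithmic factors. Table I collects the bounds.

**Notations.** Norms are Euclidean unless indexed. The vectors $\mathbf e_i$ form the canonical basis, and $\mathbf 1$ is the vector of ones. We write $a_\pm=\max\{\pm a,0\}$ and $[a]_0^1=\min\{a_+,1\}$. The projection onto the centered ball of radius $\tau$ is $\Pi_\tau$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Stochastic Approximation at a Prescribed Confidence

### A. Assumptions

Fix $\sigma\ge0$, $c_0\ge0$ and $\kappa\in[1,\infty]$. An *instance* consists of Borel maps $h:\mathbb R^d\to\mathbb R^d$ and $W:\mathbb R^d\to\mathbb R_+$, a function $V$, and an oracle $H$, subject to the following conditions.

**H1.**

a) The $k$-th call, made at $w$, returns $H(w,X_k)$, where the $X_k$ are i.i.d. Moreover $\mathbb E H(w,X_1)=h(w)$ and $\mathbb E\|H(w,X_1)-h(w)\|^2\le\sigma^2$.

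b) $\|h\|^2\le c_0+W$.

**H2.**

a) $\nabla V$ is $1$-Lipschitz and $V(0)-\inf V\le1$.

b) $\langle\nabla V,h\rangle\le-W$.

c) If $\kappa<\infty$, then $\|\nabla V\|^2\le\kappa W$.

This is the unbiased, bounded-variance case of [1] in normalized units. Suppose that the constants of [1] are $L_V,\varrho,c_V,\sigma_0^2,c_{h,0}$ and $c_{h,1}>0$, with initial gap at most $\Delta$. Rescaling $w,V,h,W$ gives H1–H2 with

$$
\kappa=\frac{c_V^2c_{h,1}}{\varrho^2},\qquad (\sigma^2,c_0)=\frac{\varrho^2}{c_{h,1}^2L_V\Delta}\,(\sigma_0^2,c_{h,0}),
$$

and multiplies the target accuracy by $\varrho^2/(c_{h,1}L_V\Delta)$.

The case $c_0=0$, $\kappa=1$ is exactly the gradient case, since then $\|h+\nabla V\|^2\le W+W-2W=0$. The unbiased finite-time bounds of [1] allow $\kappa=\infty$.

An *algorithm* is any measurable randomized rule that chooses queries adaptively and returns one point $\hat w$, queried or not. It knows the dimension and the constants, and sees the instance only through $H$. Let $N(\epsilon,\delta)$ be the least number of calls with which some algorithm ensures

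$$
\mathbb P(W(\hat w)>\epsilon)\le\delta
$$

on every instance, in every dimension.

Throughout, $0<\delta\le1/12$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le1/16$ is a small absolute constant. We set

$$
\mathsf T(\eta)=\frac1\eta+\frac{\sigma^2}{\eta^2},\qquad K=\min\{\kappa,1/\epsilon\}.
$$

Multiplying $\eta$ by a constant changes $\mathsf T(\eta)$ by at most a constant factor.

### B. Random stopping

Run $w_{k+1}=w_k+\gamma H(w_k,X_{k+1})$ from $w_0=0$, with $\gamma\le1$. The descent inequality of [1, Sec. IV-A] reads

$$
\mathbb EV(w_{k+1})\le\mathbb EV(w_k)-\tfrac\gamma2\,\mathbb EW(w_k)+\tfrac{\gamma^2}2(\sigma^2+c_0).
$$

For $R$ uniform on $\{0,\dots,n-1\}$, it gives $\mathbb EW(w_R)\le2/(\gamma n)+\gamma(\sigma^2+c_0)$. Making this at most $\epsilon\delta$ and applying Markov's inequality yields

$$
N(\epsilon,\delta)\le C\Big(\mathsf T(\epsilon\delta)+\frac{c_0}{(\epsilon\delta)^2}\Big).\tag{1}
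$$

## III. Non-Asymptotic Lower Bounds

Our instances are random. If the failure probability averaged over the instance exceeds $\delta$, it also exceeds $\delta$ for some fixed instance.

We repeatedly compare the true run of an algorithm with a *surrogate run*, which uses the same random variables and a modified oracle. If the two oracles agree at every query of the surrogate run, the two runs coincide by induction.

### A. A gradient field with a hidden root

The first ingredient is a variant of the chain of [7], with the Bernoulli masking of [8]. We need the additional inequality in a) and the localization in c), so Appendix A gives a full proof.

**Lemma 1.** *There is an absolute $c_\star\in(0,1]$ with the following property. For every $\eta\in(0,c_\star]$, there are a dimension, a random function $f$, and an unbiased oracle for $\nabla f$ of variance at most $\sigma^2$, such that:*

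*a) $\nabla f$ is $1$-Lipschitz and has a unique zero $x_\star$. Moreover $\|x_\star\|=1$, $f\ge f(x_\star)=0$, and $\|\nabla f(x)\|^2\le\langle\nabla f(x),x-x_\star\rangle$ for all $x$.*

*b) $\|\nabla f(x)\|^2\ge\eta$ whenever $\|x-x_\star\|>1/4$.*

*c) For any algorithm making at most $c_\star\mathsf T(\eta)$ calls, with probability at least $3/4$, its output and all its queries are farther than $1/3$ from $x_\star$.*

Set $A(x)=\|\nabla f(x)\|^2$ and $\chi(x)=[12\|x-x_\star\|-3]_0^1$. Then

$$
A\ge\eta\chi,\qquad\chi(x_\star)=0,\qquad f(0)\le1/2,\tag{2}
$$

and $\chi=1$ at every point farther than $1/3$ from $x_\star$.

### B. Smooth Lyapunov functions

We start from a problem that is hard at accuracy of order $\epsilon\delta$. We then add one coordinate that acts as a clock. It raises the drift above $\epsilon$ during a fraction of its cycle of order $\delta$, and the oracle does not reveal which fraction.

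> **Theorem 1.** *The following bounds hold even if $h$ is required to be $C$-Lipschitz and $W=-\langle\nabla V,h\rangle$.*
>
> *a) For all $c_0\ge0$ and $\kappa\ge1$,*
> $$N(\epsilon,\delta)\ge c\,\mathsf T\Big(\frac{\epsilon}{\min\{K,1/\delta\}}\Big).$$
>
> *b) If $\kappa\ge16$ and $c_0\ge8\epsilon/K$, then $N(\epsilon,\delta)\ge c\,\mathsf T(\epsilon\delta)$.*

*Proof.* If $K<16$, only a) applies. It follows from Lemma 1 with $\eta=2\epsilon$, $V=f$, $h=-\nabla f$ and $W=A$.

Assume now that $K\ge16$, and put

$$
s=\sqrt{8\epsilon/K},\qquad g=\sqrt{\epsilon K/2},\qquad\zeta=3\delta.
$$

Then $sg=2\epsilon$, $g/s=K/4$, $g^2\le1/2$ and $\zeta\le1/4$. Apply Lemma 1 with $\eta=128\epsilon/\min\{K,1/\delta\}$ in case a), and with $\eta=48\epsilon\delta$ in case b). In both cases,

$$
s\zeta g\le\eta/8,\qquad s^2\le c_0+\eta/16.\tag{3}
$$

**The instance.** Draw $z_\star$ uniformly in $[0,g/\zeta)$, independently of $f$. Let $\psi$ be a primitive of

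$$
\psi'(z)=\zeta g-\big(g-\operatorname{dist}(z-z_\star,(g/\zeta)\mathbb Z)\big)_+ .
$$

The function $\psi'$ is $1$-Lipschitz, takes values in $[-g,\zeta g]$, and has zero mean over a period. Hence $\psi$ is periodic, with oscillation at most $g^2$. Also, $\psi'\le-g/2$ when the distance in its definition is at most $g/4$. For each fixed $z$, therefore,

$$
\mathbb P\big(\psi'(z)\le-g/2\big)\ge\zeta/2.\tag{4}
$$

For $w=(x,z)$, define

$$
V=f(x)+\psi(z),\qquad h=\Big(-\tfrac14\nabla f,\ \ \chi s-\tfrac14(1-\chi)\psi'\Big),\qquad W=-\langle\nabla V,h\rangle .
$$

The oracle uses Lemma 1 for the first component and returns the second exactly. The field is $C$-Lipschitz, and H1-a), H2-a) and H2-b) hold.

**Verifying the remaining assumptions.** By (2) and (3), $\chi s\psi'_+\le A/8$. Thus

$$
W=\tfrac14A-\chi s\psi'+\tfrac14(1-\chi)\psi'^2\ \ge\ \tfrac18A+\chi s\psi'_-+\tfrac14(1-\chi)\psi'^2\ \ge0.\tag{5}
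$$

Convexity of the square, with (2) and (3), gives

$$
\|h\|^2\le\tfrac1{16}A+\chi s^2+\tfrac1{16}(1-\chi)\psi'^2\le c_0+W.
$$

Since $\psi'^2\le(K/4)s|\psi'|$, we have $\chi\psi'^2\le(K/4)(A/8+\chi s\psi'_-)\le KW/4$. By (5), $A+(1-\chi)\psi'^2\le8W$. Adding these bounds gives $\|\nabla V\|^2\le(8+K/4)W\le\kappa W$.

**Failure probability.** Take an algorithm making at most $c_\star\mathsf T(\eta)$ calls. In the surrogate run, the second component of every reply is $s$. This run is independent of $z_\star$.

By Lemma 1-c), with probability at least $3/4$, we have $\chi=1$ at all its queries and at its output $(\hat x,\hat z)$. On this event it is the true run. If moreover $\psi'(\hat z)\le-g/2$, then (5) gives $W(\hat w)>sg/2=\epsilon$. By (4) and independence, the failure probability is at least $\frac34\cdot\frac\zeta2>\delta$. ∎

**Remark 1.** On this failure event, $\|\nabla V(\hat w)\|^2\ge g^2/4\ge2\epsilon$. The lower bounds therefore also hold for the criterion $\|\nabla V(\hat w)\|^2\le\epsilon$.

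## IV. Quadratic Lyapunov Functions

Theorem 1 conceals the clock in the shape of $V$. We now remove that freedom. Take $\kappa=\infty$, and call an instance *quadratic* if $h$ is globally Lipschitz, has a unique root $w_\star$, and

$$
V(w)=\tfrac12\|w-w_\star\|^2,\qquad W(w)=\langle h(w),w_\star-w\rangle .
$$

This is the pair used in [1] for smooth convex objectives. For $c_0=0$, H1-b) says that $-h$ is star-cocoercive.

### A. Selecting a coordinate below the mean

We will hide part of the root among $M$ vertices $\mathbf e_1,\dots,\mathbf e_M$, with $M$ of order $1/\delta$. At a point $p\in\mathbb R^M$, the field pushes towards one or two vertices. The criterion $W$ is large if the push favors the true vertex. For $W$ to remain nonnegative otherwise, the selected coordinates of $p$ must not be much above their mean $\bar p$.

**Lemma 2.** *Let $M=2^D\ge2$ and $Q\ge2$ be integers. There is a random map $q:\mathbb R^M\to\mathbb R_+^M$ such that:*

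*a) For every $p$, the vector $q(p)$ has at most two nonzero entries and $\|q(p)\|_1\le1$. If $q_i(p)>0$, then $p_i\le\bar p+1/M$.*

*b) The map $q$ is $(QM)^{CD}$-Lipschitz.*

*c) Any algorithm that evaluates $q$ at most $Q$ times returns a point $\hat p$ with $\|q(\hat p)\|_1=1$, with probability at least $7/8$.*

The proof is in Appendix B.

**Remark 2.** For $M>4$, no continuous map satisfying a) has $\|q\|_1\equiv1$. Indeed, Brouwer's theorem would give a probability vector $p=q(p)$ with at most two nonzero entries, each at most $2/M$. Points where $q$ loses mass must therefore exist, and Lemma 2 makes them hard to find. Its proof combines the hidden tube of Hirsch, Papadimitriou and Vavasis [10] with successive projections onto the faces of a simplex, an idea taken from the deformation theorem of Federer and Fleming [11].

### B. The lower bound

> **Theorem 2.** *Let $\kappa=\infty$, and assume that $\delta\ge\epsilon$ or $c_0\ge8\epsilon^2$. Any algorithm with $\mathbb P(W(\hat w)>\epsilon)\le\delta$ on all quadratic instances needs at least $c\,\mathsf T(\epsilon\delta)$ calls.*
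>
> *If $\sigma^2\ge\epsilon$, the same holds for the quadratic instances whose field has Lipschitz constant at most $C+\epsilon\exp(C\log^2(1/\delta))$.*

For $c_0=0$ and $\delta<\epsilon$, monotonicity in $\delta$ gives the bound $c\,\mathsf T(\epsilon^2)$. Quadratic instances thus attain both rates of Theorem 1 with $\kappa=\infty$.

*Proof.* Let $M$ be the power of two in $(1/(8\delta),1/(4\delta)]$. Put

$$
\eta=256\epsilon\delta,\qquad N=\lfloor c_\star\mathsf T(\eta)\rfloor,\qquad\pi=\min\{1,8\epsilon^2/\sigma^2\},\qquad Q=\lceil8N\pi\rceil+2,
$$

with $\pi=1$ if $\sigma=0$. The hypotheses give

$$
4\epsilon/M\le\eta/8,\qquad4\epsilon^2\le c_0+\eta/8.\tag{6}
$$

**The instance.** Draw independently $f$ from Lemma 1, $q$ from Lemma 2, and a uniform index $I\in\{1,\dots,M\}$. Let $w_\star=(x_\star,\mathbf e_I)$, so that $V(0)=1$. For $w=(x,p)$, define

$$
b(p)=q(p)-\frac{\|q(p)\|_1}{M}\mathbf 1,\qquad v(p)=\Pi_1(\mathbf e_I-p),
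$$

$$
h=\big(-\tfrac12\nabla f,\ \ 2\epsilon\chi\,b+(1-\chi)v\big).
$$

Both $b$ and $v$ have norm at most one. Hence $h$ is Lipschitz, with constant at most $C+2\epsilon(QM)^{CD}$. If $h=0$, then $x=x_\star$, so $\chi=0$ and $p=\mathbf e_I$. The root is therefore unique.

The oracle uses Lemma 1 for $\nabla f$. It multiplies $b$ by $\xi/\pi$, where $\xi$ is a fresh Bernoulli variable of mean $\pi$. It is unbiased, with variance at most $\sigma^2/4+4\epsilon^2(1-\pi)/\pi\le\sigma^2$.

**Verifying the remaining assumptions.** By Lemma 2-a),

$$
\langle b,\mathbf e_I-p\rangle=q_I-\frac{\|q\|_1}M-\sum_iq_i(p_i-\bar p)\ge q_I-\frac2M .
$$

Also $\langle v,\mathbf e_I-p\rangle\ge\|v\|^2$. Lemma 1-a), (2) and (6) now give

$$
W\ge\tfrac38A+2\epsilon\chi\,q_I+(1-\chi)\|v\|^2\ge0.\tag{7}
$$

By convexity of the squared norm, (2) and (6),

$$
\|h\|^2\le\tfrac14A+4\epsilon^2\chi+(1-\chi)\|v\|^2\le c_0+W.
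$$

So H1–H2 hold.

**Failure probability.** Take an algorithm making at most $N$ calls. The surrogate oracle replaces $\chi$ by $1$, so the surrogate run is independent of $I$. In that run:

- With probability at least $3/4$, $\chi=1$ at all queries and at the output, by Lemma 1-c).
- The map $q$ is evaluated only when $\xi=1$. By Markov's inequality, this happens more than $Q$ times with probability at most $1/8$.
- Apply Lemma 2-c) to the run stopped before a $(Q+1)$-th evaluation. The probability of having at most $Q$ evaluations and $\|q(\hat p)\|_1<1$ is at most $1/8$.

There is thus an event of probability at least $1/2$, independent of $I$, on which the two runs coincide, $\chi(\hat x)=1$, and some entry of $q(\hat p)$ is at least $1/2$. Given the surrogate run, $I$ is the index of that entry with probability $1/M$. In that case (7) gives $W(\hat w)>\epsilon$. The failure probability is at least $1/(2M)>\delta$.

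Finally, suppose that $\sigma^2\ge\epsilon$. Then $N\le257\sigma^2/\eta^2$, so $N\pi\le\delta^{-2}$ and $(QM)^{CD}\le\exp(C\log^2(1/\delta))$. ∎

## V. Matching Upper Bounds

When $c_0=0$, the observable quantity $\|h\|$ can certify that $W\le\epsilon$, at the price of solving the problem to accuracy of order $\epsilon/K$. For $\kappa>1/\epsilon$, the certificate also needs a bound on $\|\nabla V\|$, which cannot be tested. We obtain it by clipping, as in [5], [6], and then validate candidates as in [2], [3].

> **Theorem 3.** *If $c_0=0$, then $N(\epsilon,\delta)\le C\,\mathsf T(\epsilon/K)\log^2(1/\delta)$. No continuity of $h$ is required.*

The proof is in Appendix C. Combining (1) with Theorems 1 and 3 gives the complexity.

**Corollary 1.** *Up to absolute constants, $N(\epsilon,\delta)$ equals $\mathsf T(\epsilon\delta)$ in each of the following cases:*

*a) $c_0=0$ and $\delta\ge1/K$;*

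*b) $\kappa\ge16$ and $8\epsilon/K\le c_0\le\sigma^2$.*

*If $c_0=0$ and $\delta<1/K$, it equals $\mathsf T(\epsilon/K)$ up to a factor $C\log^2(1/\delta)$.*

**Table I.** Bounds on $N(\epsilon,\delta)$ in units of $\sigma^2/\epsilon^2$, for $\sigma^2\ge\epsilon$, up to absolute constants.

| Regime | Lower bound | Upper bound | Method |
|---|---|---|---|
| Gradient: $c_0=0$, $\kappa=1$ | $1$ | $\log^2(1/\delta)$ | Validation |
| $c_0=0$, $\delta\ge1/K$ | $\delta^{-2}$ | $\delta^{-2}$ | Random stopping |
| $c_0=0$, $\delta<1/K$ | $K^2$ | $K^2\log^2(1/\delta)$ | Validation |
| $8\epsilon/K\le c_0\le\sigma^2$, $\kappa\ge16$ | $\delta^{-2}$ | $\delta^{-2}$ | Random stopping |

**The cost lies in the selection.** By Section II-B, a run with $O(\mathsf T(\epsilon)+c_0/\epsilon^2)$ calls succeeds with probability at least $1/2$. A list of $\lceil\log_2(1/\delta)\rceil$ independent outputs therefore contains a good point with probability at least $1-\delta$. The polynomial overhead comes from having to name a single point.

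**Exact oracles.** The lower bounds allow $\sigma=0$. In case a), an exact oracle requires a number of calls of order $1/(\epsilon\delta)$. Heavy-tailed noise is thus not the source of the polynomial dependence on $1/\delta$.

**Higher moments.** Take $\sigma=1$, $c_0=0$, a large budget $n$, and $\epsilon=\delta=cn^{-1/4}$ in Theorem 2. Every algorithm has a quadratic instance with $(\mathbb EW(\hat w)^2)^{1/2}\ge cn^{-3/8}$. The rate $n^{-1/2}$ of [1] for $\mathbb EW$ therefore cannot hold in root mean square.

## VI. Conclusions

In the regimes of Corollary 1-a) and b), constant-step SA with random stopping is minimax optimal at the prescribed confidence. Neither restarts, clipping nor validation improve the bound that Markov's inequality extracts from [1]. When $c_0=0$, validation takes over at $\delta=1/K$, up to logarithms.

These are worst-case statements in unrestricted dimension. They do not exclude better bounds under additional structure, such as $W=\|h\|^2$ or a convex $W$, which several examples of [1] have.

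One case remains open. For quadratic instances with an absolute Lipschitz constant, Theorem 2 gives the exponent $2$ only when $\epsilon\le\exp(-C\log^2(1/\delta))$. We do not know the exponent for this subclass when $\delta$ is a fixed power of $\epsilon$.

## Appendix

### A. Proofs of Section III

*Proof of Lemma 1.* Fix two smooth functions on $\mathbb R_+$:

- $G$ is nonincreasing, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$.
- $P$ vanishes on $[0,2]$, satisfies $0\le P'\le1$, and has $P'=1$ on $[3,\infty)$.

The integers $J,m$ are chosen below. Draw $u_1,\dots,u_J$ independently and uniformly from the canonical basis of $\mathbb R^m$. For $y\in(\mathbb R^m)^J$, put $r_j=y_j-u_j$ and $r_0=0$. Define

$$
E_j(y)=G(\|r_{j-1}\|)e^{-\|r_j\|^2},\qquad F(y)=\sum_{j=1}^J\big(1-E_j(y)+P(\|y_j\|)\big).
$$

Then $F\ge F(u)=0$.

**Geometry.** The gradient in block $j$ has the form $\nabla_jF=a_jr_j+b_jy_j$, where

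$$
2G(\|r_{j-1}\|)e^{-\|r_j\|^2}\le a_j\le C,\qquad b_j=P'(\|y_j\|)/\|y_j\|\in[0,1/2],
$$

with $b_j=0$ at $y_j=0$. If $b_j>0$, then $\|y_j\|>2$ and $\langle y_j,r_j\rangle\ge\|y_j\|^2/2$. Consequently,

$$
\|\nabla_jF\|^2\ge a_j^2\|r_j\|^2+b_j^2\|y_j\|^2,\tag{8}
$$

$$
\langle\nabla_jF,r_j\rangle\ge a_j\|r_j\|^2+\tfrac12b_j\|y_j\|^2\ge c\|\nabla_jF\|^2 .
$$

The Hessian of $F$ is block tridiagonal, with blocks of uniformly bounded operator norm. There is therefore an absolute $B$ such that $\nabla F$ is $B$-Lipschitz, $\|\nabla E_j\|\le B$, and $\|\nabla F\|^2\le B\langle\nabla F,y-u\rangle$.

Applying (8) to the first $j$ with $r_j\ne0$ shows that $u$ is the only critical point. Next suppose that some $\|r_j\|$ exceeds $1/4$, and take the first such $j$. If $\|y_j\|\ge3$, then $b_j\|y_j\|=1$. Otherwise $\|r_j\|\le4$, and $a_j\|r_j\|\ge\mu:=e^{-16}/2$. In both cases, $\|\nabla F\|\ge\mu$.

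Set

$$
J=\Big\lfloor\frac{\mu^2}{B^2\eta}\Big\rfloor,\qquad f(x)=\frac{F(\sqrt J\,x)}{BJ},\qquad x_\star=\frac u{\sqrt J}.
$$

For $c_\star$ small, $J\ge c/\eta$. Part a) follows by scaling. If $\|x-x_\star\|>1/4$, then some $\|r_j\|$ exceeds $1/4$ at $y=\sqrt Jx$. Hence $\|\nabla f(x)\|^2\ge\mu^2/(B^2J)\ge\eta$, which is b).

**The oracle.** At $y=\sqrt Jx$, let $i\in\{0,\dots,J\}$ be the largest index with $\|r_i\|<1/2$. Then $\nabla E_j(y)=0$ for $j\ge i+2$. Put $E_{J+1}=0$ and $\pi=1/\max\{1,J\sigma^2\}$. With a fresh Bernoulli variable $\xi_k$ of mean $\pi$, the $k$-th call returns

$$
\frac1{B\sqrt J}\Big(\sum_{j=1}^J\nabla_y P(\|y_j\|)-\sum_{j=1}^{i}\nabla E_j(y)-\frac{\xi_k}\pi\nabla E_{i+1}(y)\Big).\tag{9}
$$

This is unbiased, with variance at most $(1-\pi)/(\pi J)\le\sigma^2$.

**Hiding the root.** Let $N=\lfloor c_\star\mathsf T(\eta)\rfloor$ and $m=8(N+1)J$. Since $J/\pi\ge c\,\mathsf T(\eta)$, we can choose $c_\star$ so that $N\le J/(16\pi)$. Treat the output as query $N+1$, and let $S_k=\xi_1+\dots+\xi_k$.

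At call $k$, the surrogate oracle uses (9) with the search for $i$ restricted to $i\le S_{k-1}$. Its reply involves only the $u_j$ with $j\le S_k$. Conditionally on the $\xi$'s, query $k$ is therefore independent of every $u_j$ with $j>S_{k-1}$.

The balls of radius $1/2$ around the basis vectors are disjoint. So each such $j$ has $\|r_j\|<1/2$ with probability at most $1/m$. By a union bound, with probability at least $7/8$ this happens for no pair $(k,j)$, and then the two runs coincide.

Also, $\mathbb P(S_N>J/2)\le2N\pi/J\le1/8$. Thus, with probability at least $3/4$, every query has $\|r_j\|\ge1/2$ for all $j>J/2$. Such a query satisfies $\|x-x_\star\|^2\ge1/8>1/9$. This proves c). ∎

### B. Proofs of Section IV

*Proof of Lemma 2.* Put $n=2D(Q+1)$ and $\omega=1/(128n)$.

**Step 1: a map with a hidden zero.** Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and set $t_k=1/4+k/(2n)$. Let $\Gamma$ be the continuous piecewise linear function that vanishes for $t\le1/4$, has $\Gamma(t_k)=U_k$, and equals $U_n$ for $t\ge3/4$. Put

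$$
\alpha(a)=[2-a]_0^1,\qquad\beta(t)=[2-|t-1|]_0^1 .
$$

For $r\in\{2,3\}$ and $(t,s)\in\mathbb R\times\mathbb R^{r-1}$, let $\rho=\|s-\Gamma(t)\mathbf e_1\|$ and

$$
\varphi(t,s)=\Big(t-\beta(t)\,\alpha(\rho/\omega),\ \ s-\beta(t)\,\alpha\big(\rho/(2\omega)\big)\,\Gamma(t)\mathbf e_1\Big).
$$

This map is $Cn^2$-Lipschitz. It is the identity where $\rho\ge4\omega$, and also outside the ball of radius $4$. It sends that ball into the ball of radius $6$.

We claim that

$$
\|\varphi\|\ge\omega\quad\text{outside }\ \mathcal Z=\{t>3/4,\ \rho<\omega\}.\tag{10}
$$

There are three cases.

- If $t\le1/4$, the second component is $s$. When $\|s\|<\omega$, the first is $t-\beta(t)\le-3/4$.
- If $t\ge2$, the first component is at least $1$.
- If $1/4\le t\le2$, then $\beta(t)=1$. For $\rho\ge2\omega$, the first component is $t\ge1/4$. For $\omega\le\rho\le2\omega$, the second has norm $\rho$. For $\rho<\omega$ and $t\le3/4$, the first is at most $-1/4$.

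Now consider $n$ adaptive evaluations of $\varphi$, in either dimension. At evaluation $k$, the surrogate returns $\varphi(t,s)$ if $t\le t_k$, and $(t,s)$ otherwise. This reply involves only $U_1,\dots,U_k$. Hence the $k$-th point is independent of $U_k,\dots,U_n$.

For $t>t_k$, the value $\Gamma(t)$ is a convex combination of at most two of $U_k,\dots,U_n$. One weight is at least $1/2$, so its density is at most $2$. The $k$-th point therefore lies in $\{t>t_k,\ \rho<4\omega\}$ with probability at most $16\omega$. This set contains $\mathcal Z$, and outside it the surrogate is exact. By a union bound,

$$
\mathbb P(\text{no evaluation falls in }\mathcal Z)\ge1-16n\omega=7/8.\tag{11}
$$

**Step 2: removing one entry of a vector.** Identify the affine hull of the probability simplex of $\mathbb R^{r+1}$ with $\mathbb R^r$ by a fixed similarity. Choose it so that the barycenter is $0$ and the simplex contains the ball of radius $7$. Then $\varphi$ induces a map $\Phi$ from the simplex to itself that fixes the boundary.

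The vector $\Psi=\Phi-(\min_i\Phi_i)\mathbf 1$ is nonnegative and has a zero entry. Subtracting its mean gives $\Phi-\mathbf 1/(r+1)$. Hence $\|\Psi\|_1\ge c'\|\varphi\|$ for an absolute $c'\in(0,1]$. Define

$$
R=\frac{\Psi}{\max\{\|\Psi\|_1,c'\omega\}},
$$

and extend $R$ to $\mathbb R_+^{r+1}$ by homogeneity of degree one.

The map $R$ is $Cn^3$-Lipschitz and fixes every vector with a zero entry. It never increases the $\ell_1$ norm. By (10), it preserves that norm unless the normalized argument lies in $\mathcal Z$.

For a nonnegative vector $v$ of any length with at most $r+1$ nonzero entries, define $R_r(v)$ as follows. If $v$ has exactly $r+1$ nonzero entries, apply $R$ to them in index order. Otherwise leave $v$ unchanged. The result has at most $r$ nonzero entries, all in the support of $v$.

The map $R_r$ is also $Cn^3$-Lipschitz. For two vectors $v,v'$ supported in a common set of at most $r+1$ indices, this follows from the bound for $R$. Otherwise, each of the two vectors either has at most $r$ nonzero entries, or has a nonzero entry where the other vanishes. In the latter case, setting that entry to zero moves it by at most $\|v-v'\|$, to a fixed point of $R_r$. Hence both $\|R_r(v)-v\|$ and $\|R_r(v')-v'\|$ are at most $Cn^3\|v-v'\|$, and the triangle inequality concludes.

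**Step 3: descending a tree.** Arrange $\{1,\dots,M\}$ as the leaves of a complete binary tree of depth $D$. For a node $a$, let $\bar p_a$ be the mean of $p$ over its leaves. Give weight one to the root. At each level, do two things.

1. Split the weight of each node $a$ between its children $a',a''$ in the proportions $\theta_a$ and $1-\theta_a$, where
$$\theta_a=\big[\tfrac12+MD(\bar p_a-\bar p_{a'})\big]_0^1 .$$
2. Apply $R_3$ and then $R_2$ to the vector of weights of the new level.

The split turns at most two nonzero weights into at most four, and the second operation brings them back to at most two. Let $q(p)$ be the vector of weights at the leaves.

Since $\bar p_{a'}+\bar p_{a''}=2\bar p_a$, a child receives positive weight only if its mean exceeds its parent's by less than $1/(2MD)$. Summing along a branch proves a).

If $\Lambda_j$ is the Lipschitz constant of the weights at level $j$, then $\Lambda_0=0$ and $\Lambda_j\le Cn^6(\Lambda_{j-1}+MD)$. This proves b).

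One evaluation of $q$ uses at most $2D$ evaluations of $\varphi$. So $Q$ evaluations of $q$, followed by one at $\hat p$, use at most $n$. By (11), with probability at least $7/8$ none of these falls in $\mathcal Z$. In that case no mass is lost and $\|q(\hat p)\|_1=1$, which proves c). ∎

### C. Proofs of Section V

*Proof of Theorem 3.* Let $U=V-\inf V$. Smoothness and H1–H2 with $c_0=0$ give

$$
\|\nabla V\|^2\le2U,\qquad\|h\|^2\le W\le\|\nabla V\|\,\|h\|.\tag{12}
$$

In particular, $\|h\|\le\|\nabla V\|$. If $\kappa<\infty$, we also have $W\le\kappa\|h\|^2$. Put

$$
\ell=\log\frac1\delta,\quad\nu=\frac1{75}\sqrt{\frac\epsilon K},\quad t=\frac{1204}{\nu^2},\quad\gamma=\frac1{\ell(50+\sigma^2t)},\quad n=\Big\lceil\frac t\gamma\Big\rceil .
$$

Whichever term attains the minimum defining $K$, we obtain the certificate

$$
\|\nabla V(w)\|\le25\ \text{ and }\ \|h(w)\|\le3\nu\quad\Longrightarrow\quad W(w)\le\epsilon.\tag{13}
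$$

**The clipped run.** Starting from $w_0=0$, perform $n$ steps of

$$
w_{k+1}=w_k+\Pi_{1/\ell}\big(\gamma H(w_k,X_{k+1})\big).
$$

Let $\tau$ be the first index with $\|\nabla V(w_\tau)\|>25$. For $k<\tau$, write $w_{k+1}-w_k=\gamma h(w_k)+Z_k$, and let $\mathbb E_k$ denote expectation given the past.

We have $\gamma\|h(w_k)\|\le1/(2\ell)$, and the projection is nonexpansive. Thus $\|Z_k\|\le2/\ell$ and $\mathbb E_k\|Z_k\|^2\le\gamma^2\sigma^2$. Using $(a-b)_+\le a^2/(4b)$ for $b>0$, we also get

$$
\|\mathbb E_kZ_k\|\le\mathbb E_k\Big(\gamma\|H(w_k,X_{k+1})-h(w_k)\|-\frac1{2\ell}\Big)_+\le\frac{\ell\gamma^2\sigma^2}2 .
$$

Since $\gamma\le1/2$, smoothness gives

$$
U(w_{k+1})\le U(w_k)-\tfrac\gamma2W(w_k)+Y_k,\qquad Y_k=\langle\nabla V(w_k),Z_k\rangle+\|Z_k\|^2.\tag{14}
$$

Here $|Y_k|\le50\|Z_k\|\le100/\ell$ and $\mathbb E_kY_k\le25\ell\gamma^2\sigma^2$. Set $Y_k=0$ for $k\ge\tau$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ yields

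$$
\mathbb E_ke^{\ell Y_k/100}\le e^{\ell^2\gamma^2\sigma^2/2}.
$$

As $n\gamma\le2t$, we have $n\ell^2\gamma^2\sigma^2/2\le\ell$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta^2$, all partial sums of $Y_0,\dots,Y_{n-1}$ are at most $300$.

On this event, (14) gives $U(w_k)\le301$ for $k\le\min\{\tau,n\}$. By (12), $\|\nabla V(w_k)\|^2\le602<25^2$ for these $k$, so $\tau>n$. Summing (14) then gives

$$
\frac1n\sum_{k<n}W(w_k)\le\frac{602}t=\frac{\nu^2}2 .
$$

At least half of these iterates therefore satisfy $\|h(w_k)\|\le\nu$.

**Validation.** Draw $\lceil3\ell\rceil$ candidates independently and uniformly from $w_0,\dots,w_{n-1}$. Given the event above, one of them has $\|h\|\le\nu$, except with probability at most $2^{-3\ell}\le\delta^2$.

At each candidate, compute $\lceil24\ell\rceil$ independent averages of $\lceil1+4\sigma^2/\nu^2\rceil$ calls, and take the median of their norms. By Chebyshev's inequality, each norm is within $\nu$ of $\|h\|$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $\nu$ except with probability at most $\delta^3$. Since $\lceil3\ell\rceil\le1/\delta$, all the medians are accurate except with probability at most $\delta^2$.

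Return the candidate with the smallest median. With probability at least $1-3\delta^2\ge1-\delta$, it satisfies both conditions in (13). The number of calls is at most

$$
C\ell\,(t+\sigma^2t^2)+C\ell^2(1+\sigma^2/\nu^2)\le C\ell^2\,\mathsf T(\epsilon/K).\qquad∎
$$
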